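\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\mU}{\mathbb U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\bfm}{\mathbf m}
\newcommand{\Lip}{\operatorname{Lip}}
\allowdisplaybreaks

\begin{document}

\title[Uniqueness for filtering equations with correlated L\'evy noises]{Uniqueness for nonlinear filtering equations with correlated L\'evy noises: a short proof under Lipschitz conditions}
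\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\it AMS Subject Classification (2020):} 60G35; 60G57; 60H15}
\thanks{{\it Keywords:} Zakai equation; Kushner--Stratonovich equation; correlated L\'evy noises; pathwise uniqueness; $\chi^2$-divergence}

\begin{abstract}
We give a short proof of Qiao's pathwise uniqueness theorem for the Zakai equation of a jump diffusion whose Brownian noise is correlated with the observation. The signal coefficients and the observation drift are bounded and Lipschitz in the signal variable, the observation is uniformly nondegenerate, and its jumps have finite activity. The proof is a Gronwall inequality for a $\chi^2$-type divergence between two solutions, in which one change of variables controls every term. It needs neither an initial density nor a Jacobian condition on the signal jumps. Uniqueness in joint law follows for the Zakai and Kushner--Stratonovich equations, each coupled with the equation of the observation. We also derive both equations for the filtration generated by the initial observation and its driving noise.
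\end{abstract}

\maketitle

\section{Introduction}

In a nonlinear filtering problem one looks for the conditional law of a hidden signal $X_t$, given the history of an observed process $Y$ up to time $t$. This law solves the Kushner--Stratonovich equation, and a suitable multiple of it solves the linear Zakai equation. The two equations characterize the filter only if their measure-valued solutions are unique.

We consider the model of Qiao \cite{Q}. Both $X$ and $Y$ are jump diffusions, one Brownian motion drives both of them, and the jump rate of $Y$ depends on $X$. The central result of \cite{Q} is Theorem 3.9, the pathwise uniqueness for the Zakai equation, from which the two theorems there on uniqueness in law are obtained. Its hypotheses are that the signal coefficients and the observation drift are bounded and Lipschitz in $x$, that the signal jumps satisfy a Jacobian condition, and that the observation satisfies the nondegeneracy and finite activity conditions recalled in Subsection \ref{fram}. Our aim is a short proof of this theorem. We obtain it for every initial probability measure and without the Jacobian condition (Theorem \ref{path}).

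Four methods are in use for such questions. Filtered martingale problems \cite{KO,CC,QD} and forward equations for second moments \cite{LH,Q2} both pass through the uniqueness theory of martingale problems. Duality \cite{CP,XXY} requires the solution of a backward stochastic partial differential equation. The method closest to ours is due to Kurtz and Xiong \cite{KX} and is extended to jumps in \cite{MPX,Q,DGG}. It smooths a solution by a Gaussian kernel and estimates the $L^2(\dif x)$-norm. This takes separate estimates for the drift, diffusion and jump terms, and a preliminary proof that solutions stay in $L^2$. The initial law must therefore have a square integrable density. In \cite{Q} this assumption is absent from Theorem 3.9 but enters its proof through Lemma 3.8.

Our method is to replace Lebesgue measure by the sum of the two solutions, that is, to estimate
$$
\chi=\int\frac{(\dif\mu^1-\dif\mu^2)^2}{\dif\mu^1+\dif\mu^2}.
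$$
This quantity is always finite, so no regularity has to be proved first. Its integrand is convex and homogeneous of degree one. After smoothing, every term of It\^o's formula is bounded by a derivative or a Taylor remainder along a curve that moves and reweights the two measures. By homogeneity, one change of variables estimates all these curves (Lemma \ref{key}). This lemma takes the place of Lemmas 3.1--3.3, 3.7 and 3.8 of \cite{Q}.

Several ingredients are borrowed. The scheme of smoothing, It\^o's formula and Gronwall's inequality is that of \cite{KX}, and the cancellation produced by a Lipschitz vector field is the one behind the commutator lemma of \cite{DL}. The quantity $\chi$ is the Le Cam divergence, and its decrease under convolution is classical; see \cite[Lemma 8.1.10]{AGS}. Convex functions of the ratio of two solutions are used for nondegenerate Fokker--Planck equations in \cite[Chapter 9]{BKRS}, and the $\chi^2$-divergence is used for filter stability in \cite{KM}. We do not know of an earlier use of these ingredients in the present combination.

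For completeness we also derive the two equations, by the reference probability method as in \cite{BC,GG}, and deduce uniqueness in joint law by the usual route \cite{LH,Q2}. For these results the formulation of \cite{Q} has to be corrected or completed at three points: the compensation of the observed jumps, the observation filtration, and the role of $Y$ in a weak solution (Remarks \ref{rmodel}, \ref{rfilt} and \ref{rweak}). None of them restricts the pathwise uniqueness of weak solutions.

Section \ref{filt} contains the model and the two equations. Section \ref{zak}, which uses only the hypotheses and notation of Section \ref{filt}, proves uniqueness for the Zakai equation. Section \ref{ks} treats the Kushner--Stratonovich equation and Section \ref{con} concludes. Two routine lemmas are proved in the appendix.

We write $\mu(F)=\int F\,\dif\mu$ and sum over repeated indices. Constants $C$ may vary between lines and never depend on the smoothing parameter $\e$, while constants $C_\e$ may.

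\section{The filtering problem}\label{filt}

This section fixes the model and derives the equations of the filter.

\subsection{The framework}\label{fram}

All filtrations satisfy the usual conditions, and time runs over $[0,T]$. Let $\mU_1,\mU_2$ be Borel subsets of a finite dimensional normed space, with $\sigma$-finite measures $\nu_1,\nu_2$. On $(\Omega,\sF,(\sF_t),\mP)$ let $(B,W)$ be a $(d+m)$-dimensional Brownian motion and $N_p$ a Poisson random measure on $\mU_1$ with intensity $\dif t\,\nu_1(\dif u)$. Let $N_\lambda$ be an integer-valued random measure on $\mU_2$ with compensator $\lambda(t,X_{t-},u)\dif t\,\nu_2(\dif u)$, having no jump time in common with $N_p$. Put $\tilde N_p=N_p-\dif t\,\nu_1$ and $\tilde N=N_\lambda-\dif t\,\nu_2$. We are given a c\`adl\`ag adapted solution in $\mR^n\times\mR^m$ of
\begin{equation}\label{sys}
\begin{aligned}
\dif X_t&=b_1(t,X_t)\dif t+\sigma_0(t,X_t)\dif B_t+\sigma_1(t,X_t)\dif W_t
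+\int_{\mU_1}f_1(t,X_{t-},u)\tilde N_p(\dif t,\dif u),\\
\dif Y_t&=b_2(t,X_t,Y_t)\dif t+\sigma_2(t,Y_t)\dif W_t
+\int_{\mU_2}f_2(t,Y_{t-},u)\tilde N(\dif t,\dif u).
\end{aligned}
\end{equation}
The coefficients are Borel. The following hypotheses are in force throughout, with constants $K>0$ and $\iota\in(0,1)$.

\begin{enumerate}
\item[$(\mathbf H_X)$] $|b_1|^2+\|\sigma_0\|^2+\|\sigma_1\|^2+\int_{\mU_1}|f_1|^2\dif\nu_1\le K(1+|x|)^2$.
\item[$(\mathbf H_Y)$] The maps $y\mapsto\sigma_2(t,y)$ and $y\mapsto f_2(t,y,\cdot)\in L^2(\nu_2)$ are $K$-Lipschitz and have norm at most $K$ at $y=0$. The matrix $\sigma_2$ is invertible, and $|b_2|,\|\sigma_2^{-1}\|\le K$.
\item[$(\mathbf H_\lambda)$] $\iota\le\lambda\le1$ and $\nu_2(\mU_2)<\infty$.
\end{enumerate}

\begin{remark}\label{rmodel}
These hypotheses follow from those of \cite{Q}. In particular, it is assumed there that $\lambda>\iota$ and $\int_0^T\!\int_{\mU_2}\mE\lambda(s,X_s,u)\nu_2(\dif u)\dif s<\infty$, which forces $\nu_2(\mU_2)<\infty$. Marks outside $\mU_2$ enter none of the equations and are discarded.

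The observation equation in \eqref{sys} is the one on which the analysis of \cite{Q} is based, namely system (5) there. System (1) of \cite{Q} compensates $N_\lambda$ by $\lambda\,\dif t\,\nu_2$ instead. The two differ by the drift $\int_{\mU_2}f_2(1-\lambda)\dif\nu_2$, which is omitted in \cite{Q}. For the filter of that system one must add this drift to $b_2$ and impose the hypotheses on the sum.
\end{remark}

With $h=\sigma_2^{-1}b_2$, we abbreviate $h_s=h(s,\cdot,Y_s)$ and $\lambda_s^u=\lambda(s,\cdot,u)$, and define
\begin{align*}
\cL_sF&=b_1\cdot\nabla F+\tfrac12(\sigma_0\sigma_0^*+\sigma_1\sigma_1^*)^{ij}\partial_{ij}F
+\int_{\mU_1}\big[F(\cdot+f_1)-F-f_1\cdot\nabla F\big]\dif\nu_1,\\
\cK_sF&=h_sF+\sigma_1^*\nabla F.
\end{align*}
The spaces $\cM^+(\mR^n)$ and $\cP(\mR^n)$ of finite positive measures and of probability measures carry the weak topology.

\subsection{The reference measure and the observation filtration}

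We call $(V,N)$ a \emph{reference noise} if, relative to the given filtration, $V$ is an $m$-dimensional Brownian motion and $N$ is a Poisson random measure on $\mU_2$ with intensity $\dif t\,\nu_2$. We always write $\tilde N=N-\dif t\,\nu_2$. For a bounded progressive process $\gamma$ and a predictable function $a$ with values in $[\iota,1]$, set
$$
\cE_t(\gamma,a)=\exp\Big\{\int_0^t\gamma\cdot\dif V-\frac12\int_0^t|\gamma|^2\dif s
+\int_0^t\!\!\int_{\mU_2}\log a\,\dif N+\int_0^t\!\!\int_{\mU_2}(1-a)\dif\nu_2\,\dif s\Big\}.
$$
Then $Z=\cE(\gamma,a)$ is the unique solution of
\begin{equation}\label{exp}
\dif Z_t=Z_{t-}\Big(\gamma_t\cdot\dif V_t+\int_{\mU_2}(a(t,u)-1)\tilde N(\dif t,\dif u)\Big),\qquad Z_0=1 .
\end{equation}
We use Girsanov's theorem \cite[Section III.3]{JS} in the following form.
\begin{enumerate}
\item[(G1)] If $(V,N)$ is a reference noise under $\mQ$, then $Z$ is a square integrable martingale. Under $Z_T\mQ$, the process $V-\int\gamma\,\dif s$ is a Brownian motion and $N$ has compensator $a\,\dif t\,\nu_2$.
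\item[(G2)] Conversely, if the last two properties hold under $\mP$, then $1/Z$ is a martingale and $(V,N)$ is a reference noise under $Z_T^{-1}\mP$. Local martingales having zero covariation with $Z$ remain local martingales.
\end{enumerate}
In both cases the exponential is a true martingale, because the predictable bracket of its stochastic logarithm has a bounded density.

Take $V=\tilde W:=W+\int h_s(X_s)\dif s$ and $N=N_\lambda$. Let $\Lambda=\cE(\gamma,a)$ with $\gamma_s=h_s(X_s)$ and $a(s,u)=\lambda_s^u(X_{s-})$, and let $\tilde\mP=\Lambda_T^{-1}\mP$. Under $\tilde\mP$ the pair $(\tilde W,N_\lambda)$ is a reference noise, $B$ and $N_p$ keep their characteristics, and
\begin{equation}\label{Y}
\dif Y_t=\sigma_2(t,Y_t)\dif V_t+\int_{\mU_2}f_2(t,Y_{t-},u)\tilde N(\dif t,\dif u).
\end{equation}
Let $(\sG_t)$ be the augmented filtration generated by $Y_0$, $\tilde W$ and $N_\lambda$. The process $Y$ is adapted to it, since \eqref{Y} has Lipschitz coefficients.

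\begin{remark}\label{rfilt}
In \cite{Q}, $\sG_t$ is identified with the augmented $\sigma$-algebra $\sF_t^Y$ generated by $Y$. This is correct when $u\mapsto f_2(t,y,u)$ is injective and never zero: the jumps of $Y$ then determine $N_\lambda$, and \eqref{Y} determines $\tilde W$. As Germ and Gy\"ongy \cite{GG} point out, it fails for vanishing coefficients. We therefore condition on $\sG_t$. Whenever the identification holds, this gives the filter of \cite{Q}.
\end{remark}

\subsection{The Zakai equation}

The conditional laws of a c\`adl\`ag process in a Polish space have a c\`adl\`ag version \cite{Yor}. Let $\mP_t$ be this version of the law of $X_t$ given $\sG_t$. Let $Z_t$ be the positive c\`adl\`ag martingale $\tilde\mE[\Lambda_t|\sG_t]$, and put $\tilde\mP_t=Z_t\mP_t$. By Bayes' formula, $\tilde\mP_t(F)=\tilde\mE[\Lambda_tF(X_t)|\sG_t]$.

\begin{theorem}[The Zakai equation]\label{tzak}
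For $F\in C_c^\infty(\mR^n)$ and for $F=1$, the process $\mu_t=\tilde\mP_t$ satisfies, with $(V,N)=(\tilde W,N_\lambda)$,
\begin{equation}\label{Z}
\begin{aligned}
\mu_t(F)=\mu_0(F)&+\int_0^t\mu_s(\cL_sF)\dif s+\int_0^t\mu_s(\cK_sF)\cdot\dif V_s\\
&+\int_0^t\!\!\int_{\mU_2}\mu_{s-}\big((\lambda_s^u-1)F\big)\tilde N(\dif s,\dif u).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The functions $\cL_sF$, $\cK_sF$, $\sigma_0^*\nabla F$ and $\int|F(\cdot+f_1)-F|^2\dif\nu_1$ are bounded. For compactly supported $F$ this follows from Taylor's formula on a large ball, and outside it from the bound $\nu_1(|f_1|\ge|x|/2)\le C$ given by $(\mathbf H_X)$. By It\^o's formula,
\begin{align*}
\dif\big(\Lambda_tF(X_t)\big)&=\Lambda_t\cL_tF(X_t)\dif t+\Lambda_t\cK_tF(X_t)\cdot\dif\tilde W_t\\
&\quad+\int_{\mU_2}\Lambda_{t-}\big((\lambda_t^u-1)F\big)(X_{t-})\tilde N(\dif t,\dif u)+\dif M_t .
\end{align*}
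Here $M$ consists of integrals against $B$ and $\tilde N_p$, and all the stochastic integrals are square integrable $\tilde\mP$-martingales.

Let $\xi\in L^2(\sG_t,\tilde\mP)$. By martingale representation \cite[Theorem III.4.34]{JS},
$$
\xi_r:=\tilde\mE[\xi|\sG_r]=\xi_0+\int_0^r\alpha\cdot\dif\tilde W+\int_0^r\!\!\int_{\mU_2}\beta\,\dif\tilde N
$$
with square integrable $(\sG_r)$-predictable $\alpha,\beta$. This is also an $(\sF_r)$-martingale, and it is orthogonal to $M$. It\^o's isometry gives
$$
\tilde\mE[\xi\Lambda_tF(X_t)]=\tilde\mE[\xi_0F(X_0)]+\int_0^t\tilde\mE[\Lambda_s\Psi_s(X_s)]\dif s,
$$
where $\Psi_s=\xi_s\cL_sF+\alpha_s\cdot\cK_sF+\int\beta(s,u)(\lambda_s^u-1)F\,\nu_2(\dif u)$. The random function $\Psi_s$ is $\sG_s$-measurable, so we may replace $\Lambda_s\Psi_s(X_s)$ by $\tilde\mP_s(\Psi_s)$, and likewise $F(X_0)$ by $\tilde\mP_0(F)$. By the isometry again, the result is the expectation of $\xi$ times the right side of \eqref{Z}. Since $\xi$ is arbitrary and both sides are c\`adl\`ag, \eqref{Z} follows.
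\end{proof}

\subsection{The Kushner--Stratonovich equation}

Given a $\cP(\mR^n)$-valued c\`adl\`ag adapted process $\pi$, put
\begin{equation}\label{inn}
I_t=V_t-\int_0^t\pi_s(h_s)\dif s,\qquad
\bar N(\dif t,\dif u)=N(\dif t,\dif u)-\pi_{t-}(\lambda_t^u)\dif t\,\nu_2(\dif u).
\end{equation}
The Kushner--Stratonovich equation is
\begin{equation}\label{KS}
\begin{aligned}
\pi_t(F)=\pi_0(F)&+\int_0^t\pi_s(\cL_sF)\dif s+\int_0^t\big[\pi_s(\cK_sF)-\pi_s(F)\pi_s(h_s)\big]\cdot\dif I_s\\
&+\int_0^t\!\!\int_{\mU_2}\Big[\frac{\pi_{s-}(\lambda_s^uF)}{\pi_{s-}(\lambda_s^u)}-\pi_{s-}(F)\Big]\bar N(\dif s,\dif u).
\end{aligned}
\end{equation}
The next lemma is an application of the product rule and is proved in the appendix.

\begin{lemma}\label{norm}
Let $(V,N)$ be a reference noise, let $Z=\cE(\pi(h),\pi_-(\lambda))$, and let $F\in C_c^\infty(\mR^n)$. Then $\pi$ satisfies \eqref{KS} if and only if $\mu=Z\pi$ satisfies \eqref{Z}.
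\end{lemma}

\begin{theorem}[The Kushner--Stratonovich equation]\label{tks}
Let $\pi_t=\mP_t$ and $(V,N)=(\tilde W,N_\lambda)$. Under $\mP$ and relative to $(\sG_t)$, the process $I$ is a Brownian motion and $N_\lambda$ has compensator $\pi_{t-}(\lambda_t^u)\dif t\,\nu_2(\dif u)$. Moreover, \eqref{KS} holds for all $F\in C_c^\infty(\mR^n)$.
\end{theorem}

\begin{proof}
Equation \eqref{Z} with $F=1$ says that $Z_t=\tilde\mP_t(1)$ solves \eqref{exp} with $\gamma=\pi(h)$ and $a=\pi_-(\lambda)$. Since $\mP=Z_T\tilde\mP$ on $\sG_T$, the first assertion is (G1). The second follows from Lemma \ref{norm}.
\end{proof}

\section{Pathwise uniqueness and uniqueness in joint law for the Zakai equation}\label{zak}

We first prove two deterministic lemmas. We then define weak solutions and establish the two kinds of uniqueness.

For nonzero $\mu^1,\mu^2\in\cM^+(\mR^n)$ put
$$
D=\mu^1-\mu^2,\qquad S=\mu^1+\mu^2,\qquad g=\frac{\dif D}{\dif S},\qquad \bfm=(D,S),\qquad\chi(\bfm)=S(g^2).
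$$
Since $|g|\le1$, we have $\chi(\bfm)\le S(1)$. Also $\chi(\bfm)=0$ only if $\mu^1=\mu^2$. The function $\Phi(p,q)=p^2/q$ is smooth, convex and homogeneous of degree one on $\{q>0\}$, and its gradient is bounded on $\{|p|\le q\}$. For bounded Borel $k>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Phi(\bfm(k))\le\frac{|D|(k)^2}{S(k)}\le S(g^2k).
\end{equation}
We smooth with the Poisson kernel $\rho_\e(z)=c_n\e(\e^2+|z|^2)^{-(n+1)/2}$, which has integral one. Write $\rho^x(y)=\rho_\e(x-y)$ and
$$
\chi_\e(\bfm)=\int_{\mR^n}\Phi(\bfm(\rho^x))\dif x .
$$

\begin{lemma}\label{appr}
We have $\chi_\e(\bfm)\le\chi(\bfm)$, and $\chi_\e(\bfm)\to\chi(\bfm)$ as $\e\to0$.
\end{lemma}

\begin{proof}
For the inequality, integrate \eqref{CS} with $k=\rho^x$. If $\varphi\in C_b(\mR^n)$, then $\Phi(p,q)\ge2\varphi(x)p-\varphi(x)^2q$, so
$$
\chi_\e(\bfm)\ge2D(\rho_\e*\varphi)-S(\rho_\e*\varphi^2)\longrightarrow\chi(\bfm)-S\big((g-\varphi)^2\big).
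$$
It remains to recall that $C_b(\mR^n)$ is dense in $L^2(S)$.
\end{proof}

Let $v:\mR^n\to\mR^n$ be bounded and Lipschitz, and let $\eta:\mR^n\to\mR$ be bounded and Borel. We move the two measures by $\theta v$ and reweight them by $1+\theta\eta$. That is, we set
$$
k_\theta^x(y)=(1+\theta\eta(y))\,\rho^x(y+\theta v(y)),\qquad \phi_x(\theta)=\Phi(\bfm(k^x_\theta)),
$$
and define three functions of $x$:
$$
A_1[v,\eta]=\phi_x'(0),\qquad A_2[v,\eta]=\phi_x''(0),\qquad R[v,\eta]=\phi_x(1)-\phi_x(0)-\phi_x'(0).
$$
The last one is used only when $\iota-1\le\eta\le0$.

\begin{lemma}\label{key}
Let $\ell=\max\{\Lip(v),\|\eta\|_\infty\}$ and $\bar\ell=\ell+\|v\|_\infty$. For $j=1,2$,
\begin{align}
\int|A_j[v,\eta]|\,\dif x&\le C_\e\bar\ell^{\,j}\chi(\bfm),&\int|R[v,\eta]|\,\dif x&\le C_\e\bar\ell^{\,2}\chi(\bfm),\label{crude}\\
\int A_j[v,\eta]\,\dif x&\le C\ell^j\chi(\bfm),&\int R[v,\eta]\,\dif x&\le C\ell^2\chi(\bfm).\label{sharp}
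\end{align}
Here $C$ depends only on $n$, and $C_\e$ only on $n,\iota,\e$.
\end{lemma}

\begin{proof}
{\bf Step 1: the quotient rule.} Consider any family of positive kernels $K_\theta^x(y)$, smooth in $\theta$ on an interval containing $0$, such that
\begin{equation}\label{log}
K_0^x=\rho^x,\qquad\int K^x_\theta(y)\dif x\le2,\qquad|\partial_\theta^j\log K_\theta^x(y)|\le\kappa^j\quad(j=1,2).
\end{equation}
Then $|\partial_\theta^jK|\le2\kappa^jK$. Hence each term in the $j$th derivative of $D(K)^2/S(K)$ is at most $C\kappa^j|D|(K)^2/S(K)$ in absolute value. By \eqref{CS},
$$
\big|\partial_\theta^j\Phi(\bfm(K_\theta^x))\big|\le C\kappa^jS(g^2K_\theta^x).
$$
Since $K^x_\theta\le e^{\kappa|\theta|}\rho^x$, we may differentiate $\int\Phi(\bfm(K_\theta^x))\dif x$ twice under the integral sign, and
\begin{equation}\label{quot}
\int\big|\partial_\theta^j\Phi(\bfm(K_\theta^x))\big|\dif x\le C\kappa^j\chi(\bfm).
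\end{equation}

The first two derivatives of $\log\rho_\e$ are bounded. So $K=k$ satisfies \eqref{log} with $\kappa=C_\e\bar\ell$ on the interval of those $\theta$ for which $\iota/2\le1+\theta\eta\le2$. This interval contains all $\theta$ with $|\theta|\ell\le1/2$, and it contains $[0,1]$ whenever $R$ is defined. With Taylor's formula this proves \eqref{crude}. It also shows that $\phi(\theta):=\int\phi_x(\theta)\dif x$ satisfies $\phi^{(j)}(0)=\int A_j\,\dif x$.

{\bf Step 2: the change of variables.} Let $|\theta|\ell<1/2$. Then $\tau_\theta(x)=x+\theta v(x)$ is a bi-Lipschitz bijection of $\mR^n$. Its Jacobian $J_\theta=|\det(\mathrm{Id}+\theta\nabla v)|$ exists almost everywhere, and $\int\psi\,\dif x=\int(\psi\circ\tau_\theta)J_\theta\,\dif x$ for Borel $\psi\ge0$ \cite[Section 3.3]{EG}. By homogeneity, $J_\theta$ can be moved inside $\Phi$. Thus
$$
\phi(\theta)=\int\Phi(\bfm(K^x_\theta))\dif x,\qquad
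K_\theta^x(y):=(1+\theta\eta(y))\,J_\theta(x)\,\rho_\e\big(\tau_\theta(x)-\tau_\theta(y)\big),
$$
and $\int K^x_\theta(y)\dif x=1+\theta\eta(y)\le2$.

Put $z=x-y$ and $w=v(x)-v(y)$, so that $|w|\le\ell|z|$. The quadratic polynomial $\e^2+|z+\theta w|^2$ has no real zero. It therefore equals $(\e^2+|z|^2)|1+\theta\zeta_0|^2$ for a complex number $\zeta_0$, and comparing leading coefficients gives $|\zeta_0|^2=|w|^2/(\e^2+|z|^2)\le\ell^2$. If $\zeta_1,\dots,\zeta_n$ are the eigenvalues of $\nabla v(x)$, then
$$
K^x_\theta(y)=\rho^x(y)\,\frac{(1+\theta\eta(y))\prod_{i=1}^n|1+\theta\zeta_i|}{|1+\theta\zeta_0|^{n+1}} .
$$
All the numbers $\eta(y),\zeta_0,\dots,\zeta_n$ have modulus at most $\ell$. For such a number $\zeta$ we have $|\partial_\theta^j\log|1+\theta\zeta||\le(2\ell)^j$, $j=1,2$. Hence \eqref{log} now holds with $\kappa=(4n+4)\ell$, which does not depend on $\e$. By \eqref{quot},
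\begin{equation}\label{der}
|\phi^{(j)}(\theta)|\le C\ell^j\chi(\bfm)\qquad\text{for }|\theta|\ell<1/2,\quad j=1,2 .
\end{equation}
At $\theta=0$ this is the first bound in \eqref{sharp}.

{\bf Step 3: the remainder.} We have $\int R\,\dif x=\phi(1)-\phi(0)-\phi'(0)$. If $\ell<1/2$, apply Taylor's formula and \eqref{der}. If $\ell\ge1/2$, note that $\phi(0)\ge0$, and that $\phi(1)\le\chi(\bfm)$ by \eqref{CS}, because $\int k_1^x(y)\dif x=1+\eta(y)\le1$. Then $\int R\,\dif x\le(1+C\ell)\chi(\bfm)\le C\ell^2\chi(\bfm)$.
\end{proof}

We turn to the Zakai equation.

\begin{definition}\label{dz}
A \emph{weak solution} of \eqref{Z} is a quadruple $(\mu,Y,V,N)$ on some filtered probability space such that:
\begin{enumerate}[(i)]
\item $(V,N)$ is a reference noise and $Y$ is an $\mR^m$-valued c\`adl\`ag adapted process;
\item $\mu$ is an $\cM^+(\mR^n)$-valued c\`adl\`ag adapted process with $\mu_0\in\cP(\mR^n)$;
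\item \eqref{Z} holds for every $F\in C_c^\infty(\mR^n)$.
\end{enumerate}
The solution is \emph{closed} if $Y$ also solves \eqref{Y}.
\end{definition}

By Theorem \ref{tzak}, $(\tilde\mP_t,Y,\tilde W,N_\lambda)$ is a closed weak solution under $\tilde\mP$.

\begin{remark}\label{rweak}
The process $Y$ occurs in \eqref{Z} through $h_s$, but it is left unspecified in the definitions of \cite{Q}. For pathwise uniqueness any adapted $Y$ common to the two solutions will do. For uniqueness in law one has to prescribe its dynamics and the joint law of $(\mu_0,Y_0)$. If $h$ does not depend on $y$, then $Y$ plays no role and we may take $Y_0=0$.
\end{remark}

For uniqueness we add the following hypothesis.
\begin{enumerate}
\item[$(\mathbf H_{\rm Lip})$] The functions $b_1,\sigma_0,\sigma_1,b_2$ are bounded and Lipschitz in $x$, uniformly in the other variables. There is $G\in L^2(\nu_1)$ such that $|f_1(t,x,u)|\le G(u)$ and $\Lip f_1(t,\cdot,u)\le G(u)$.
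\end{enumerate}
It is implied by the hypotheses $(\mathbf H^{1'})$, $(\mathbf H^{2'})$ and $(\mathbf H^3_{b_2})$ of \cite[Theorem 3.9]{Q}, together with $(\mathbf H_Y)$. The next lemma is a cutoff argument, given in the appendix.

\begin{lemma}\label{mass}
Assume $(\mathbf H_{\rm Lip})$. Every weak solution satisfies \eqref{Z} for all smooth $F$ with $F,\nabla F,\nabla^2F$ bounded. Its mass $\mu_t(1)$ is a square integrable martingale, and $\inf_{t\le T}\mu_t(1)>0$ almost surely.
\end{lemma}

\begin{theorem}[Pathwise uniqueness]\label{path}
Assume $(\mathbf H_Y)$, $(\mathbf H_\lambda)$ and $(\mathbf H_{\rm Lip})$. Let $(\mu^1,Y,V,N)$ and $(\mu^2,Y,V,N)$ be weak solutions of \eqref{Z} on the same filtered space, and let $\bfm_t=(\mu^1_t-\mu^2_t,\mu_t^1+\mu_t^2)$. Then
$$
\mE\chi(\bfm_t)\le e^{Ct}\,\mE\chi(\bfm_0),\qquad t\in[0,T].
$$
In particular, if $\mu_0^1=\mu_0^2$ almost surely, then $\mu^1$ and $\mu^2$ are indistinguishable. Thus $\tilde\mP_t$ is the only weak solution driven by $(Y,\tilde W,N_\lambda)$ and starting from $\tilde\mP_0$.
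\end{theorem}

\begin{proof}
Fix $\e$ and $x$, and let $F=\rho^x$. By Lemma \ref{mass}, both components of $\bfm_t(F)$ satisfy \eqref{Z}, and this process and its left limits stay in $\{|p|\le q,\ q>0\}$. Write $\Phi'$ and $\Phi''$ for the gradient and the Hessian form of $\Phi$ at $\bfm_s(F)$. By It\^o's formula, $\Phi(\bfm_t(F))$ has the drift
\begin{equation}\label{drift}
\Phi'\cdot\bfm_s(\cL_sF)+\frac12\sum_{l=1}^m\Phi''\big[\bfm_s(\cK^l_sF)\big]+\int_{\mU_2}R[0,\lambda_s^u-1]\,\nu_2(\dif u).
\end{equation}
Here and below $A_j$ and $R$ are computed for $\bfm_s$. The local martingale part is a martingale, since its integrands are bounded by $C_\e S_{s-}(1)$ for almost every $s$.

The chain rule gives
\begin{align*}
A_1[v,0]&=\Phi'\cdot\bfm_s(v\cdot\nabla F),\\
A_2[v,\eta]&=\Phi'\cdot\bfm_s\big(v^iv^j\partial_{ij}F+2\eta\,v\cdot\nabla F\big)+\Phi''\big[\bfm_s(\eta F+v\cdot\nabla F)\big].
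\end{align*}
Convexity gives $\Phi''\ge0$ and
$$
\Phi'\cdot\bfm_s\big(F(\cdot+v)-F-v\cdot\nabla F\big)\le R[v,0].
$$
Let $\sigma_0^k$ and $\sigma_1^l$ denote the columns of $\sigma_0$ and $\sigma_1$. By these relations, \eqref{drift} is at most
\begin{align*}
\Gamma_s(x):={}&A_1[b_1-\sigma_1h_s,0]+\frac12\sum_{k=1}^dA_2[\sigma_0^k,0]+\frac12\sum_{l=1}^mA_2[\sigma_1^l,h_s^l]\\
&+\int_{\mU_1}R[f_1(s,\cdot,u),0]\,\nu_1(\dif u)+\int_{\mU_2}R[0,\lambda_s^u-1]\,\nu_2(\dif u).
\end{align*}

We apply Lemma \ref{key} to each term, for fixed $s$ and $\omega$. In the first line $\bar\ell\le C$, since $\sigma_1h_s$ is a product of bounded Lipschitz functions. In the integral over $\mU_1$ we have $\bar\ell\le2G(u)$, and in the integral over $\mU_2$ we have $\bar\ell\le1$. Therefore
$$
\int|\Gamma_s(x)|\dif x\le C_\e S_s(1),\qquad\int\Gamma_s(x)\dif x\le C\chi(\bfm_s).
$$
Now take expectations in It\^o's formula and integrate in $x$. As $\mE S_s(1)=2$, the first bound justifies Fubini's theorem, and the second yields
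$$
\mE\chi_\e(\bfm_t)\le\mE\chi_\e(\bfm_0)+C\int_0^t\mE\chi(\bfm_s)\dif s .
$$
By Lemma \ref{appr}, $\chi(\bfm_s)$ is jointly measurable, its expectation is at most $2$, and we may let $\e\to0$. Gronwall's inequality gives the estimate. If $\mu_0^1=\mu_0^2$, then $\mu_t^1=\mu_t^2$ almost surely for each $t$, and hence for all $t$ simultaneously by right continuity.
\end{proof}

\begin{theorem}[Uniqueness in joint law]\label{lawz}
Under the hypotheses of Theorem \ref{path}, the law of a closed weak solution $(\mu,Y,V,N)$ of \eqref{Z} is determined by the law of $(\mu_0,Y_0)$.
\end{theorem}

\begin{proof}
We use the coupling of Yamada and Watanabe \cite[Section IV.1]{IW}. Take two closed weak solutions with the same initial law. A Brownian motion and a Poisson random measure relative to one filtration are independent, and their increments are jointly independent of the past \cite[Theorem II.6.3]{IW}. So the input $\xi=(\mu_0,Y_0,V,N)$ has the same law $Q$ for both solutions. Let $Q^i(\xi,\cdot)$ be the conditional law of the $i$th path $(\mu^i,Y^i)$ given the input, on the Polish space of c\`adl\`ag paths. Consider the measure
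$$
Q^1(\xi,\dif\omega_1)\,Q^2(\xi,\dif\omega_2)\,Q(\dif\xi).
$$
If $A$ depends only on the path up to time $t$, then $Q^i(\xi,A)$ depends only on the input up to time $t$, because the later increments of the noise are independent of the past. Hence $(V,N)$ is a reference noise for the augmented filtration generated by all the coordinates. Each quadruple $(\mu^i,Y^i,V,N)$ has its original law, so it is again a closed weak solution, and the two initial values coincide. Uniqueness for the Lipschitz equation \eqref{Y} gives $Y^1=Y^2$, and Theorem \ref{path} gives $\mu^1=\mu^2$. The two laws are therefore equal.
\end{proof}

\section{Uniqueness in joint law for the Kushner--Stratonovich equation}\label{ks}

The result of this section is reduced to Theorem \ref{lawz} by a change of measure.

\begin{definition}
A \emph{closed weak solution} of \eqref{KS} is an adapted quadruple $(\pi,Y,I,N)$ on some filtered probability space such that:
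\begin{enumerate}[(i)]
\item $\pi$ is a $\cP(\mR^n)$-valued c\`adl\`ag process and $I$ is an $m$-dimensional Brownian motion;
\item $N$ is an integer-valued random measure on $\mU_2$ with compensator $\pi_{t-}(\lambda_t^u)\dif t\,\nu_2(\dif u)$;
\item with $V$ and $\bar N$ determined by \eqref{inn}, $Y$ solves \eqref{Y} and \eqref{KS} holds for every $F\in C_c^\infty(\mR^n)$.
\end{enumerate}
\end{definition}

Theorem \ref{tks} provides such a solution.

\begin{theorem}[Uniqueness in joint law]\label{lawks}
Under the hypotheses of Theorem \ref{path}, the law of a closed weak solution $(\pi,Y,I,N)$ of \eqref{KS} is determined by the law of $(\pi_0,Y_0)$.
\end{theorem}

\begin{proof}
Let $\mP$ be the underlying probability. Put $Z=\cE(\pi(h),\pi_-(\lambda))$, $\mQ=Z_T^{-1}\mP$ and $\mu=Z\pi$. By (G2) and Lemma \ref{norm}, $(\mu,Y,V,N)$ is a closed weak solution of \eqref{Z} under $\mQ$. Since $\mu_0=\pi_0$ and $\mQ=\mP$ at time $0$, Theorem \ref{lawz} determines its law. The quantities
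$$
\pi_t=\frac{\mu_t}{\mu_t(1)},\qquad I_t=V_t-\int_0^t\pi_s(h_s)\dif s,\qquad\frac{\dif\mP}{\dif\mQ}=\mu_T(1)
$$
are fixed measurable functions of $(\mu,Y,V)$. So the law of $(\pi,Y,I,N)$ under $\mP$ is determined as well.
\end{proof}

\section{Conclusion}\label{con}

Under $(\mathbf H_Y)$, $(\mathbf H_\lambda)$ and $(\mathbf H_{\rm Lip})$, the three uniqueness theorems rest on the single estimate \eqref{der}. The initial measure may be singular, and the maps $x\mapsto x+f_1(t,x,u)$ need be neither differentiable nor injective. The signal may also have infinitely many jumps. The hypotheses of \cite[Theorem 3.9]{Q} exclude this. They require $|\det(\mathrm{Id}+\nabla f_1)|>1/G_3(u)$ and $\Lip f_1\le CG_1(u)$ with $G_1,G_3\in L^1(\nu_1)$, so $G_3$ is bounded below on $\{G_1\le1\}$ and $\nu_1(\mU_1)<\infty$.

The equations with correlated sensor noise in \cite[Section 5]{Q} are of the form \eqref{Z} and \eqref{KS}. In the notation used there, take
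$$
\sigma_1=\check\sigma_1\check\sigma_2^*,\qquad
\sigma_0=\check\sigma_1(\mathrm{Id}-\check\sigma_2^*\check\sigma_2)^{1/2},\qquad
\sigma_2=\mathrm{Id},\qquad b_2=\check b_2,
$$
and keep the other coefficients. Theorems \ref{path}, \ref{lawz} and \ref{lawks} apply to them whenever these coefficients satisfy the three hypotheses above.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{norm}]
The measure $N$ has finitely many atoms, so it suffices to compare the two equations at the atoms and between them. At an atom $(t,u)$ we have $Z_t=Z_{t-}\pi_{t-}(\lambda_t^u)$. Equations \eqref{KS} and \eqref{Z} then say, respectively,
$$
\pi_t(F)=\frac{\pi_{t-}(\lambda_t^uF)}{\pi_{t-}(\lambda_t^u)},\qquad Z_t\pi_t(F)=Z_{t-}\pi_{t-}(\lambda_t^uF),
$$
and these are equivalent. Put $c=\int_{\mU_2}(\lambda^u-1)\nu_2(\dif u)$ and $H=\pi(\cK F)-\pi(F)\pi(h)$. Between atoms the two equations read
\begin{align*}
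\dif\pi(F)&=\big[\pi(\cL F-cF)+\pi(c)\pi(F)-H\cdot\pi(h)\big]\dif t+H\cdot\dif V,\\
\dif\big(Z\pi(F)\big)&=Z\big[\pi(\cL F-cF)\dif t+\pi(\cK F)\cdot\dif V\big].
\end{align*}
The product rule, with $\dif Z=Z[\pi(h)\cdot\dif V-\pi(c)\dif t]$, turns the first into the second. With $\dif Z^{-1}=Z^{-1}[-\pi(h)\cdot\dif V+(\pi(c)+|\pi(h)|^2)\dif t]$, it turns the second into the first.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mass}]
Let $\psi\in C_c^\infty(\mR^n)$ equal $1$ near the origin, and put $F_r=F\psi(\cdot/r)$. As $r\to\infty$, the functions $F_r$, $\cL_sF_r$ and $\cK_sF_r$ converge boundedly and pointwise to $F$, $\cL_sF$ and $\cK_sF$. For the jump term this uses the Taylor bound $CG(u)^2$. Since $\mu_t(1)$ is c\`adl\`ag, it is bounded on $[0,T]$ almost surely. Dominated convergence for ordinary and stochastic integrals therefore gives \eqref{Z} for $F$.

Taking $F=1$, we see that $\mu_t(1)$ solves \eqref{exp} with
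$$
\gamma_s=\frac{\mu_s(h_s)}{\mu_s(1)},\qquad a(s,u)=\frac{\mu_{s-}(\lambda_s^u)}{\mu_{s-}(1)},
$$
where we set $\gamma=0$ or $a=1$ if the denominator vanishes. Here $\gamma$ is bounded and $\iota\le a\le1$. Hence $\mu_t(1)=\cE_t(\gamma,a)$. This is a square integrable martingale by (G1), and it is bounded away from zero on $[0,T]$ by its exponential form.
\end{proof}

\end{document}
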